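# Exact oracle recovery by two-step variable selection in quantile regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A two-step procedure for high dimensional quantile regression runs the LASSO and then the adaptive LASSO with weights $|\tilde\beta_j|^{-\gamma}$. We ask whether the second step can remove the shrinkage of the first step completely. Although every relevant slope remains penalized, we show that the estimator can equal the unpenalized oracle estimator with probability tending to one. For Gaussian designs with a growing number $s$ of relevant covariates, we find the limiting probability of equality in closed form. We also find the critical exponent. If $s=n^{\alpha+o(1)}$, the signals are of constant order and the first-step penalty is $n^{1/2+o(1)}$, then equality is attainable for $\gamma>1+2\alpha$. For $\gamma<1+2\alpha$, one suitably correlated irrelevant covariate keeps the oracle estimator off the entire solution path.

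**Key words:** adaptive LASSO; quantile regression; strong oracle property; exact regularization; high dimensional

## 1 Introduction

Penalized quantile regression is a standard tool for finding the few covariates that drive a given part of the response distribution. Its usual benchmark is the oracle estimator, which is the unpenalized regression quantile [1] computed on the true model. A method has the *oracle property* if it selects that model and shares the limit distribution of this estimator. It has the *strong oracle property* if it equals this estimator with probability tending to one.

These properties have been obtained with different penalties. The LASSO attains a nearly oracle rate of convergence [2]. The adaptive LASSO [3] has the oracle property in quantile regression, in both fixed [4] and high dimension [5]. Equality with the oracle estimator has been proved for folded concave penalties and their local linear approximations [6–8], whose derivatives vanish on large coefficients. The adaptive LASSO weights never vanish. For a differentiable loss this rules out equality, since at the oracle estimator the loss has zero gradient in the relevant coordinates and the penalty does not.

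Y. Fan [9] proposed following the quantile LASSO by an adaptive LASSO with exponent 2, in order to reduce its bias. This second step is a linear program, and a small enough penalty leaves the solution of a linear program unchanged [10]. But the penalty must also be large enough to delete the false variables of the first step. Whether both demands can be met depends on how small "small enough" is.

The closest earlier results do not settle this. Friedlander et al. [11] bound such thresholds for a Gaussian cost vector over a fixed polytope, whereas here the constraints are random and the penalty depends on the data. Knight [12] found the limit law of the basic solution of quantile regression in fixed dimension. The squared determinant and the uniform dual variables that appear below go back to that work. Portnoy [13] bounded the number of changes of this solution as the quantile level varies.

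In this paper, we prove the strong oracle property for the two-step estimator, allowing non-Gaussian covariates and heteroscedastic, heavy-tailed errors. To our knowledge, this is the first such result for the adaptive LASSO with power weights. For Gaussian designs we obtain the limiting probability of equality and the critical exponent. The main tool is a local uniformity property of the dual solution, whose proof does not require $s^2=o(n)$.

Section 2 defines the estimator, and Section 3 states the results. Section 4 discusses tuning and gives examples. The Appendix contains the proofs.

## 2 Two-step variable selection method

Fix $0<\tau<1$ and $\gamma>0$. Consider i.i.d. observations from the model
$$y_i=\mathbf x_i^T\beta_0+e_i,\qquad \mathbf x_i=(1,x_{i2},\dots,x_{ip})^T,\quad i=1,\dots,n.\tag{1}$$
The nonzero slopes are $\beta_{02},\dots,\beta_{0s}$, where $2\le s<p$. The distribution and the dimensions may depend on $n$. Let $\rho_\tau(u)=u\{\tau-I(u<0)\}$ and $Q(\beta)=\sum_i\rho_\tau(y_i-\mathbf x_i^T\beta)$.

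**Step 1** Let $\tilde\beta$ be any measurable minimizer of
$$Q(\beta)+\lambda_1\sum_{j\ge2}|\beta_j|,\tag{2}$$
and put $\tilde S=\{j\ge2:\tilde\beta_j\ne0\}$.

**Step 2** Over vectors supported on $\{1\}\cup\tilde S$, minimize
$$Q(\beta)+\lambda_2\sum_{j\in\tilde S}|\tilde\beta_j|^{-\gamma}|\beta_j|.\tag{3}$$

For $\gamma=2$ this is the procedure of [9], with the same scaling of $\lambda_1$ and $\lambda_2$, except that we leave the intercept unpenalized.

The oracle estimator $\beta^o$ minimizes $Q$ over vectors supported on $\{1,\dots,s\}$. We study the event
$$\mathcal E(\lambda_2)=\{\beta^o\text{ is the unique minimizer in Step 2}\}.$$

## 3 Asymptotic properties

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $a\lesssim b$ means $a=O(b)$, and $a\ll b$ means $a=o(b)$. Put $z=(x_2,\dots,x_s)^T$ and
$$\ell=\log(n\vee p),\qquad \varepsilon_n=\lambda_1/n,\qquad r_n=\sqrt s\,\varepsilon_n,$$
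$$\beta_{\min}=\min_{2\le j\le s}|\beta_{0j}|,\qquad w=\big(\operatorname{sign}(\beta_{0j})|\beta_{0j}|^{-\gamma}\big)_{j=2}^s .$$
The tuning parameters are deterministic. All constants in the following conditions are positive and independent of $n$.

**C1.** The vector $\mathbf x_{-1}=(x_2,\dots,x_p)^T$ has mean zero and covariance $\Sigma\succeq c_0I$, and $E\exp(b^T\mathbf x_{-1})\le\exp(c_1\|b\|^2)$ for all $b$.

**C2.** $P(e<0\mid\mathbf x)=\tau$. The conditional density of $e$ is at most $\bar f$ everywhere and at least $\underline f$ on $[-c_2,c_2]$.

**C3.** The vector $(z,e)$ has density $\exp(-V)$, where $V\in C^2(\mathbb R^s)$ and $\nabla^2V\preceq LI$.

**C4.** $r_n\to0$ and $\lambda_1\ge A\sqrt{n\ell}$, where $A\ge1$ is sufficiently large in terms of the other constants in the assumptions.

**C5.** $\sqrt s\,r_n\,\beta_{\min}^{-\gamma-1}\ll\|w\|$.

Conditions C1, C2 and C4 are of the usual kind for the first step. Condition C3 is a smoothness requirement and does not ask for log-concavity. Condition C5 implies $r_n\ll\beta_{\min}$, and is equivalent to it when the nonzero slopes are of a common order. It always holds if $\sqrt s\,r_n\ll\beta_{\min}$.

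**Theorem 1** *Assume C1–C5. If*
$$\lambda_2\gg n\,r_n^{\gamma+1}\quad\text{and}\quad\lambda_2\sqrt s\,\|w\|\to t<\infty,\tag{4}$$
*then $\liminf P\{\mathcal E(\lambda_2)\}\ge1-t\sqrt L$. In particular, the strong oracle property holds when $t=0$.*

**Corollary 1** *Assume C1–C3, and let $\gamma=2$, $\beta_{\min}\gtrsim1$ and $s\sqrt\ell=o(n^{1/6})$. Take $\lambda_1=A\sqrt{n\ell}$ with $A$ large, and $\lambda_2=n^{-1/6}\sqrt\ell$. Then $P\{\mathcal E(\lambda_2)\}\to1$.*

Corollary 1 covers the whole sparsity range $s\sqrt\ell=o(n^{3/20})$ considered in [9], and its tuning does not require knowledge of $s$.

The next theorem shows that $\lambda_2\sqrt s\,\|w\|$ is the correct scale. It uses one more condition.

**C6.** $\mathbf x_{-1}$ is Gaussian, $e$ is independent of $\mathbf x$, and $s\to\infty$.

**Theorem 2** *Assume C1–C6, and let $\Sigma_S$ be the covariance of $z$. Suppose that $\max_{j>s}|\tilde\beta_j|=O_p(\mu_n)$, that $\lambda_2\gg\sqrt{n\ell}\,\mu_n^\gamma$, and that $\lambda_2\sqrt s\,\|\Sigma_S^{-1/2}w\|\to t\in[0,\infty]$. Then*
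$$P\{\mathcal E(\lambda_2)\}\to\Psi(t)=\sqrt{\frac2\pi}\int_0^\infty u^2\exp\Big(-\frac{u^2}2-\sqrt{\frac2\pi}\,\frac tu\Big)du,\tag{5}$$
*where $\Psi(\infty)=0$. One may always take $\mu_n=r_n$. If the rows of $\Sigma^{-1}$ have bounded $\ell_1$ norms, one may take $\mu_n=\varepsilon_n$.*

Equivalently, $\Psi(t)=E\exp(-\sqrt{2/\pi}\,t/\chi_3)$, where $\chi_3$ is the length of a standard normal vector in $\mathbb R^3$. The limit depends on neither the quantile level nor the error distribution.

We now ask when a suitable $\lambda_2$ exists at all.

**Theorem 3** *Assume C1–C4 and C6. Suppose that $|\beta_{02}|,\dots,|\beta_{0s}|$ are bounded away from zero and infinity, and that the rows of $\Sigma^{-1}$ have bounded $\ell_1$ norms.*

*(i) If $s\sqrt{n\ell}\,\varepsilon_n^\gamma\to0$, then $P\{\mathcal E(\lambda_2)\}\to1$ whenever $\sqrt{n\ell}\,\varepsilon_n^\gamma\ll\lambda_2\ll1/s$.*

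*(ii) Suppose that, for some $j_0>s$ and a constant $\eta>0$, the coefficients $\theta_k$ of the population regression of $x_{j_0}$ on the other covariates satisfy*
$$\Big|\sum_{k=2}^s\theta_k\operatorname{sign}(\beta_{0k})\Big|-\sum_{k>s,\;k\ne j_0}|\theta_k|\ge1+\eta.\tag{6}$$
*If $s\sqrt n\,\varepsilon_n^\gamma\to\infty$, then*
$$P\{\beta^o\text{ is a minimizer in Step 2 for some }\lambda_2\ge0\}\to0.$$

Condition (6) expresses a failure of the irrepresentable condition [3, 14], which is the situation that calls for a second step. Part (ii) applies to every tuning rule, including data-driven ones.

The two parts differ only by a factor $\sqrt\ell$. For $\lambda_1=n^{1/2+o(1)}$ and $s=n^{\alpha+o(1)}$ with $0\le\alpha<1$, they give the critical exponent
$$\gamma^*=1+2\alpha .$$
Under (6), the customary choice $\gamma=1$ fails however slowly $s$ grows, since $s\sqrt n\,\varepsilon_n\ge s\sqrt\ell$. The choice $\gamma=2$ of [9] succeeds for $\alpha<1/2$ and fails for $\alpha>1/2$.

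## 4 Tuning methods and examples

### 4.1 Tuning methods

With signals of constant order, exact equality under C6 requires $\lambda_2\ll1/s$. This is far below the level $\lambda_2\gg\sqrt{ns\ell}$ used in the theory of [9], at which the probability of equality tends to zero. A tuning grid should therefore extend to very small values.

Suppose that the grid contains a value with $P\{\mathcal E(\lambda_2)\}\to1$. Consider a criterion of BIC type, which is strictly increasing in $Q$ and otherwise depends on the fit only through the selected model. The estimator $\beta^o$ has the smallest loss on the true model. Hence, outside an event of vanishing probability, the criterion returns exactly $\beta^o$ whenever it selects the true model.

### 4.2 Examples

**Case 1** Let $\mathbf x_{-1}$ be Gaussian with $\Sigma_{jk}=0.5^{|j-k|}$, as in the simulation design of [9]. Take independent normal or Student errors, centered at their $\tau$th quantile. Then C1–C3 hold and $\Sigma^{-1}$ is tridiagonal.

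**Case 2** Let $\mathbf x_{-1}$ be any centered sub-Gaussian vector plus independent $N(0,\sigma_0^2I)$ noise. The negative log-density of $z$ then has Hessian at most $\sigma_0^{-2}I$. Let $e=\sigma(z)\epsilon$, where $\epsilon$ is an independent Student variable centered at its $\tau$th quantile, and $\log\sigma$ is bounded with bounded gradient and bounded continuous Hessian. Then C1–C3 hold.

**Case 3** Let the covariates be independent standard normal, except that $x_p=0.6(x_2+x_3)+\sqrt{0.28}\,g$ with $g$ an independent standard normal variable. If $\beta_{02},\beta_{03}>0$, then (6) holds with $\eta=0.2$.

Our results do not cover discrete relevant covariates, and sharpness is proved only under C6. Folded concave methods [6–8] can reach the oracle estimator under weaker signals than (4) allows.

## Appendix: Proofs

Let $\psi(u)=\tau-I(u<0)$, $J=(\tau-1,\tau)$ and $\Lambda=s\log(3n/s)$. Let $X_j$ be the $j$th column of the design. We abbreviate "with probability tending to one" to w.h.p., and the constants $C$ do not depend on $A$. By C4, $s\ell=o(n)$, and hence $\Lambda^2/n=o(s)$.

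We use two standard facts [15], which follow from a net argument and from Sauer's lemma respectively.

**(F1)** If an $m\times k$ matrix has independent rows $\zeta$ with $E\exp(b^T\zeta)\le\exp(C\|b\|^2)$ for all $b$, then its norm exceeds $C'(\sqrt m+\sqrt k+t)$ with probability at most $2\exp(-t^2)$. In particular, $\max_j\|X_j\|\lesssim\sqrt n$, both w.h.p. and in mean.

**(F2)** Half-spaces cut out at most $\exp(C\Lambda)$ subsets of $n$ points in $\mathbb R^s$.

Lemma 1 gives rates of convergence, along the lines of [2]. Lemmas 2–6 describe the dual solution of the oracle problem. Lemma 7 gives the size of the false coefficients in Step 1. Define
$$F(\delta)=Q(\beta_0+\delta)-Q(\beta_0)+\lambda_1\sum_{j\ge2}(|\beta_{0j}+\delta_j|-|\beta_{0j}|).$$

**Lemma 1** *Under C1, C2 and C4, there are constants $c_*,C_*>0$ with the following properties.*

*(a) For deterministic $r\in[C_*r_n,1]$, w.h.p. every $\delta$ with $F(\delta)\le c_*nr^2$ satisfies $\|\delta\|\le r$ and $\sum_i|\mathbf x_i^T\delta|\le Cnr$. In particular, $\|\tilde\beta-\beta_0\|\le C_*r_n$ w.h.p.*

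*(b) For each fixed real $c$, w.h.p. $Q(\beta)+c\beta_1$ attains its minimum over vectors supported on $\{1,\dots,s\}$, and every minimizer is within $C_*r_n$ of $\beta_0$.*

**Proof.** Put $\Delta(\delta)=Q(\beta_0+\delta)-Q(\beta_0)$. By C2,
$$E\{\rho_\tau(e-u)-\rho_\tau(e)\mid\mathbf x\}\ge\underline f\,(|u|\wedge c_2)^2/2.$$
By C1 and the Paley–Zygmund inequality, it follows that $E\Delta(\delta)\ge c_3n\|\delta\|^2$ for $\|\delta\|\le1$, with a constant $0<c_3\le1$.

Let $R=nr^2/\lambda_1$ and $\Xi=\sup_{\|\delta\|_1\le R}|\Delta-E\Delta|$. Symmetrization with random signs $\epsilon_i$ and the contraction inequality [16, Theorem 4.12] give, for $t>0$,
$$E\exp(t\Xi)\le E\exp\Big(4tR\Big\|\sum_i\epsilon_i\mathbf x_i\Big\|_\infty\Big)\le2p\exp(Ct^2R^2n).$$
Thus $\Xi\le CR\sqrt{n\ell}\le Cnr^2/A$ w.h.p. The same deviation bound holds for $\sum_i|\mathbf x_i^T\delta|$, whose mean is at most $Cn\|\delta\|$.

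The penalty term in $F$ is at least $\lambda_1\|\delta\|_1-2nr_n\|\delta\|$. On the boundary of $\{\|\delta\|\le r,\ \|\delta\|_1\le R\}$ we therefore have
$$F\ge nr^2(c_3-2/C_*-C/A)>c_3nr^2/2$$
when $C_*$ and $A$ are large. Since $F$ is convex and $F(0)=0$, (a) follows with $c_*=c_3/2$.

For (b), take $r=C_*r_n$. A vector of length $r$ supported on $\{1,\dots,s\}$ has $\|\delta\|_1\le R$. For all such vectors, w.h.p. $\Delta(\delta)+c\delta_1\ge c_3nr^2/2-|c|r>0$, because $nr\to\infty$. Convexity completes the proof. ∎

### The oracle problem

Lemmas 2–6 assume C1–C4. Put $\xi_k=(1,z_k^T)^T$, and now let $\delta=(\delta_1,\delta_z)\in\mathbb R^s$. By *problem $c$* we mean the minimization of
$$\sum_k\rho_\tau(e_k-\xi_k^T\delta)+c\delta_1 .$$
Problem 0 is the oracle problem. The other values of $c$ serve to remove a lattice constraint caused by the intercept.

Almost surely, any $s$ of the $\xi_k$ are linearly independent, and at most $s$ of the residuals $u_k=e_k-\xi_k^T\delta$ vanish at once. If the minimum is attained, it is attained at a point with exactly $s$ zero residuals. Label those observations $1,\dots,s$, with random order within this group and within its complement. Let $H=(\mathbf 1,Z)$ have rows $\xi_1^T,\dots,\xi_s^T$, and put $\psi_k=\psi(u_k)$. The optimality condition is $a\in\bar J^s$, where $a$ is defined by
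$$H^Ta+\sum_{k>s}\psi_k\xi_k=(c,0,\dots,0)^T.\tag{7}$$

Given $H$ and any fixed choice of the $\psi_k$, each $a_i$ is a nonconstant affine function of $\sum_{k>s}\psi_kz_k$, which has a density. A union over the finitely many choices of observations and signs shows that $a\in J^s$ almost surely. The minimizer is therefore unique.

Let $P_c$ be the law of the relabeled sample, restricted to the event that the minimum is attained. Its mass tends to one by Lemma 1, and $P_0$ has mass one. Put $U(z,u)=V(z,\delta_1+\delta_z^Tz+u)$. As in [1], change variables from $e_1,\dots,e_n$ to $\delta,u_{s+1},\dots,u_n$. Then $P_c$ has density
$$\binom ns|\det H|\exp\Big\{-\sum_{k=1}^nU(z_k,u_k)\Big\}I(a\in J^s),\qquad u_1=\dots=u_s=0.\tag{8}$$
We shall study this density along lines, a device also used in the smoothed analysis of linear programs [17].

Let $\mathcal G=\{\|\delta\|\le C_*r_n,\ \|Z\|^2\le C\Lambda\}$. Lemma 1, (F1) and a union bound over subsets of size $s$ give $P_c(\mathcal G)\to1$ for every fixed $c$. When $\|\delta\|\le C_*r_n$,
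$$\nabla_z^2U\preceq L_nI,\qquad L_n=L(1+C_*^2r_n^2)\to L.\tag{9}$$
Finally, define
$$T_k=\nabla_zU(z_k,u_k),\qquad q=\sum_{k>s}\psi_k^2\asymp n,\qquad W=\frac1q\sum_{k>s}\psi_kT_k.$$

**Lemma 2** *We have $\sup_cE_c\{I_{\mathcal G}\sum_{i\le s}(z_i^TW)^2\}=o(s)$. For each fixed $c$, under $P_c$, the variables $z_s^TW$, $z_n^TW$ and $\xi_n^T\delta$ are $o_p(1)$, and $\|z_s\|^2+\|z_n\|^2+\|T_n\|^2=o_p(n)$.*

**Proof.** Integrating the inequality $\exp\{-V(\zeta-b)\}\ge\exp\{-V(\zeta)+b^T\nabla V(\zeta)-L\|b\|^2/2\}$ gives the known bound (see [18])
$$E\exp(b^T\nabla V)\le\exp(L\|b\|^2/2).\tag{10}$$
By (F1), the matrix $\Gamma$ with rows $\Gamma_k=\nabla V(z_k,e_k)$, $k\le n$, satisfies $E\|\Gamma\|^2\lesssim n$. We have $T_k=M_\delta\Gamma_k$, where $M_\delta=(I,\delta_z)$ has bounded norm on $\mathcal G$. For every nonrandom $\delta$,
$$M_\delta E\{\psi(e-\xi^T\delta)\nabla V\}=-\int\psi(u)\int\nabla_z\exp\{-U(z,u)\}\,dz\,du=0.$$

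Given the data, (F2) leaves at most $\exp(C\Lambda)$ patterns $(\psi(e_k-\xi_k^T\delta))_k$. For each pattern and each unit vector $b$, the sum $\sum_k\epsilon_k\psi(e_k-\xi_k^T\delta)b^T\Gamma_k$ is sub-Gaussian with variance proxy $\|\Gamma\|^2$. Symmetrization and a $1/2$-net of the sphere now give
$$E\sup_\delta\Big\|\sum_{k=1}^n\big[\psi(e_k-\xi_k^T\delta)\Gamma_k-E\{\psi(e-\xi^T\delta)\nabla V\}\big]\Big\|^2\lesssim n\Lambda.$$
Removing the $s$ interpolated observations changes the uncentered sum by at most $\sqrt s\|\Gamma\|$. Hence $E_c(I_{\mathcal G}\|W\|^2)\lesssim\Lambda/n$ uniformly in $c$. The first assertion follows from $\|Z\|^2\le C\Lambda$ on $\mathcal G$ and $\Lambda^2/n=o(s)$.

Exchangeability of the first $s$ observations gives $z_s^TW=o_p(1)$, and $\|z_s\|^2\le C\Lambda$ on $\mathcal G$. By (F1), the averages over $k>s$ of $(z_k^TW)^2$, $(\xi_k^T\delta)^2$ and $\|z_k\|^2+\|T_k\|^2$ are $O_p(\|W\|^2)$, $O_p(\|\delta\|^2)$ and $O_p(s)$ respectively. Exchangeability of these observations gives the remaining assertions. ∎

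**Lemma 3** *Let $Y=(\delta,H,a_1,\dots,a_{s-1})$. For each fixed $c$,*
$$\sup_B|P_c(Y\in B)-P_0(Y\in B)|\to0.$$

**Proof.** It suffices to compare $c$ with $c'=c+h$, where $0<h<1$. For $m\in\{0,1\}$, put
$$J_m=\{x\in J:x+h-m\in J\},\qquad J_m'=J_m+h-m.$$
Each of the pairs $(J_0,J_1)$ and $(J_0',J_1')$ partitions $J$ up to one point. We show that, uniformly in $B$,
$$P_{c'}(Y\in B,\ a_s\in J_m')\ge P_c(Y\in B,\ a_s\in J_m)-o(1).\tag{11}$$
Summing over $m$ and applying the result also to the complement of $B$ then proves the lemma.

By the first coordinate of (7), the number of negative residuals is $(n-s)\tau+O(s)$. By exchangeability, the conditional probability of $u_n<0$ given $(\delta,H,a)$ is therefore $\tau+o(1)$, uniformly, under both measures.

Integrate (8) over $u_n<0$ or over $u_n>0$. The factor for observation $n$ becomes the marginal density of $z_n$ times $\pi_n$ or $1-\pi_n$ respectively. Here $\pi_n$ is the conditional distribution function of $e$ given $z=z_n$, evaluated at $\xi_n^T\delta$. By C2 and Lemma 2, $\pi_n=\tau+o_p(1)$.

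Start from a configuration of problem $c$ in which observation $n$ has a negative residual, with $u_n$ integrated out. Put $\zeta=(h-m)z_s+mz_n$ and $q'=q-\psi_n^2$. Replace $z_k$ by $z_k-\psi_k\zeta/q'$ for $s<k<n$, keeping $u_k$ fixed. If $m=1$, also change the sign of residual $n$ to positive.

This map is a shear, so it is injective and preserves Lebesgue measure. By (7), its image in problem $c'$ has the same $Y$, while $a_s$ becomes $a_s+h-m$. By (9), on $\mathcal G$ the new density divided by the old one is at least
$$\Big(\frac{1-\pi_n}{\pi_n}\Big)^m\exp\Big\{\frac{\zeta^T(qW-\psi_nT_n)}{q'}-\frac{L_n\|\zeta\|^2}{2q'}\Big\}.$$
This expression does not involve $u_n$, and by Lemma 2 it tends to $\{(1-\tau)/\tau\}^m$ in $P_c$-probability. The limit cancels the ratio of the conditional probabilities of the two prescribed signs of $u_n$. This proves (11). ∎

The next lemma is the key step. We write $|B|$ for Lebesgue measure.

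**Lemma 4** *Let $B_1,\dots,B_{s-1}\subset J$ depend measurably on $(\delta,H)$, with $s\sum_i|B_i|^2=O_p(1)$ under $P_0$. Then*
$$P_0(a_i\notin B_i\text{ for all }i<s)=E_0\prod_{i<s}(1-|B_i|)+o(1).$$

**Proof.** By tightness, we may assume that $s\sum_i|B_i|^2\le M$ for a constant $M$, and that all $B_i$ are empty outside $\mathcal G$. Draw $c$ from the logistic density $\varphi$ with scale $K$, so that $|\varphi'/\varphi|\le1/K$. Let $\bar P$ be the joint measure $\varphi(c)\,dc\,dP_c$. For fixed $K$, Lemma 3 and dominated convergence allow us to replace $P_0$ by $\bar P$ on both sides.

Fix $i<s$ and consider the translations
$$c\mapsto c+t,\qquad z_k\mapsto z_k-t\psi_kz_i/q\quad(k>s),$$
with $\delta$, $H$ and the residuals held fixed. By (7), they add $t$ to $a_i$ and leave every other coordinate of $a$ unchanged. Condition on the line traced out by these translations. By (8), $a_i$ then has a positive $C^1$ density $g$ on $J$, with logarithmic derivative
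$$\kappa_i=\varphi'(c)/\varphi(c)+z_i^TW.$$
Since $J$ has length one, $g$ takes the value 1 somewhere. Therefore
$$\sup_J|g-1|\le\int_J|g'|=\bar E(|\kappa_i|\mid\text{line}).$$

In the product of the indicators $I(a_i\notin B_i)$, replace each factor by $1-|B_i|$, one at a time. At the $i$th replacement, the other factors lie in $[0,1]$ and are constant on the $i$th line. By Lemma 2, the total change in expectation is at most
$$\bar E\sum_i|B_i||\kappa_i|\le\Big(\frac Ms\,\bar E\,I_{\mathcal G}\sum_i\kappa_i^2\Big)^{1/2}\le\sqrt M\,\{1/K+o(1)\}.$$
Let $n\to\infty$ and then $K\to\infty$. ∎

From now on we work under $P_0$. Let $D$ be the $s\times(s-1)$ matrix defined by $H^TDv=(0,v^T)^T$ for all $v$.

**Lemma 5** *(a) Uniformly over unit vectors $v$, which may depend on $\delta$, we have $E(I_{\mathcal G}\|Dv\|^2)\le L+o(1)$. In particular, $E(I_{\mathcal G}\|D\|_F^2)\lesssim s$.*

*(b) Under C6, for deterministic $v\ne0$,*
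$$\frac{\|Dv\|_1}{\sqrt s\,\|\Sigma_S^{-1/2}v\|}\to\frac{\sqrt{2/\pi}}{\chi_3}\quad\text{in distribution.}$$

**Proof.** By (7), we can write $z_k=z_k^\perp-\psi_kZ^Ta/q$ for $k>s$, where $\sum_{k>s}\psi_kz_k^\perp=0$. Here $a$ lies in the hyperplane $\mathbf 1^Ta=-\sum_{k>s}\psi_k$. On this hyperplane, the map $a\mapsto Z^Ta$ has Jacobian $|\det H|/\sqrt s$. Hence, given $\delta$, $a$, the residuals and the $z_k^\perp$, the density of $Z$ on the whole of $\mathbb R^{s\times(s-1)}$ is proportional to
$$(\det H)^2\exp\Big\{-\sum_{i\le s}U(z_i,0)-\sum_{k>s}U(z_k^\perp-\psi_kZ^Ta/q,\ u_k)\Big\}.\tag{12}$$

(a) Suppose $\|\delta\|\le C_*r_n$, and condition further on $Z(I-vv^T)$. Let $\nu$ be a unit vector orthogonal to its columns and to $\mathbf 1$. Condition also on the projection of $Zv$ onto $\nu^\perp$. The remaining variable is $R=\nu^TZv$. We have $Dv=\nu/R$, and $|\det H|$ is proportional to $|R|$. By (9) and (12), $R$ has density proportional to $R^2\exp\{-\phi(R)\}$, where
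$$\phi''\le L_n\{1+(\nu^Ta)^2/q\}\le L_n(1+s/q)=:L'.$$

Let $E_\phi$ denote expectation under the probability density proportional to $\exp(-\phi)$. The argument for (10) gives $E_\phi(\phi')^2\le L'$, and integration by parts gives $E_\phi\{R\phi'(R)\}=1$. Thus $E_\phi R^2\ge1/L'$. The conditional mean of $\|Dv\|^2=R^{-2}$ equals $1/E_\phi R^2$, which is at most $L'=L+o(1)$.

(b) The vector $Dv$ is unchanged when $z$ and $v$ are both multiplied by $\Sigma_S^{-1/2}$. So we may assume $\Sigma_S=I$ and $\|v\|=1$. By rotation invariance, $\omega=\delta_z/\|\delta_z\|$ is uniform on the sphere, and so $v^T\omega=o_p(1)$. By (a), $\|D\omega\|=O_p(1)$. Since $s^{-1/2}\|\cdot\|_1\le\|\cdot\|$, we may replace $v$ by its projection $v'$ onto $\omega^\perp$, whose length tends to one in probability.

Express $v'$, and the projections of $z_1,\dots,z_s$ onto $\omega^\perp$, in an orthonormal basis of $\omega^\perp$. These projections form an $s\times(s-2)$ matrix $Z'$. Under C6, $U(z,u)$ is $\|z\|^2/2$ plus a function of $\delta_1+\delta_z^Tz+u$. Conditioning (12) also on $Z\omega$ shows that $Z'$ has density proportional to
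$$(\det H)^2\exp\{-\|Z'\|_F^2/2-\|Z'^Ta\|^2/(2q)\}.$$

Let the columns of $O$ be an orthonormal basis of $\{\mathbf 1,Z\omega\}^\perp$. Put $\Omega=O^T(I+aa^T/q)^{-1}O$, so that $\|\Omega-I\|\le s/q\to0$. Now $|\det H|$ is proportional to $|\det O^TZ'|$. Hence the square matrix $N=\Omega^{-1/2}O^TZ'$ has density proportional to $(\det N)^2\exp(-\|N\|_F^2/2)$, and
$$Dv'=O\,\Omega^{-1/2}N^{-T}v'.$$

The law of $N$ is invariant under orthogonal maps on both sides. The distance of its first column from the span of the others has density proportional to $u^2\exp(-u^2/2)$. It follows that $N^{-T}v'$ is distributed as $\|v'\|\vartheta/\chi_3$, where $\vartheta$ is uniform on the sphere and independent of $\chi_3$.

Finally, $O\vartheta$ is distributed as $OO^Tg/\|O^Tg\|$ with $g\sim N(0,I_s)$. This vector is within $o_p(1)$ of $g/\sqrt s$ in Euclidean norm, since $I-OO^T$ is a projection of rank two. The law of large numbers gives $\|g\|_1/s\to\sqrt{2/\pi}$. ∎

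**Lemma 6** *Let $v$ be deterministic with $\sqrt s\|v\|=O(1)$. Let $\hat v$ be any random vector with $\|\hat v-v\|=o_p(1/s)$.*

*(a) $P(a+D\hat v\notin J^s)\le\sqrt{Ls}\,\|v\|+o(1)$.*

*(b) Under C6, if $\sqrt s\|\Sigma_S^{-1/2}v\|\to t$, then $P(a+D\hat v\in J^s)$ and $P(a+D\hat v\in\bar J^s)$ both tend to $\Psi(t)$.*

**Proof.** For sets $B_1,\dots,B_s$ as in Lemma 4, apply that lemma to the indices $i<s$ and, after exchanging labels, to the index $s$ alone. This gives
$$P(a_i\in B_i\text{ for some }i\le s)\le E\,I_{\mathcal G}\sum_i|B_i|+o(1).\tag{13}$$

Put $d=Dv$, and let $D_i$ be the $i$th row of $D$. Choose deterministic $\eta_n\to0$ with $\|\hat v-v\|\le\eta_n/s$ w.h.p. First let $B_i$ consist of those $x\in J$ for which $x+d_i$ is within $\eta_n\|D_i\|/s$ of an endpoint of $J$. Then $|B_i|\le4\eta_n\|D_i\|/s$. By Lemma 5(a), (13) applies and its right side tends to zero. Thus w.h.p. the three events $a+D\hat v\in J^s$, $a+D\hat v\in\bar J^s$ and $a+d\in J^s$ coincide.

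Next take $B_i=\{x\in J:x+d_i\notin J\}$, so that $|B_i|=|d_i|\wedge1$. Part (a) follows from (13), Lemma 5(a) and $\|d\|_1\le\sqrt s\|d\|$.

Under C6 we have $E(I_{\mathcal G}\|d\|^2)\to0$. The index $s$ is then negligible by (13), and
$$\prod_{i<s}(1-|B_i|)=\exp(-\|d\|_1)+o_p(1).$$
Lemmas 4 and 5(b) prove (b). ∎

### The first step

The next proof treats one predictor at a time, in the spirit of [19].

**Lemma 7** *Assume C1–C4 and C6, and let the rows of $\Sigma^{-1}$ have bounded $\ell_1$ norms. Then $\max_{j>s}|\tilde\beta_j|\lesssim\varepsilon_n$ w.h.p. If also $\beta_{\min}\gtrsim1$ and (6) holds, then $|\tilde\beta_{j_0}|\gtrsim\varepsilon_n$ w.h.p.*

**Proof.** For $j>s$, write $x_{ij}=\sum_{k\ne1,j}\theta_kx_{ik}+\sigma g_i$. Here $g_i$ is standard normal and independent of $e_i$ and the other covariates. Uniformly in $j$, we have $\sigma\asymp1$ and $\|\theta\|_1\lesssim1$.

Fix a constant $b\ne0$, and put $t=b\varepsilon_n$ and $e_i'=e_i-t\sigma g_i$. Minimize $F(\delta)$ over $\delta\in\mathbb R^p$ subject to $\delta_j=t$. The residuals of this problem involve only the $e_i'$ and the covariates other than the $j$th. So a minimizer $\delta^*$ and a dual vector $a^*\in\bar J^n$ can be chosen as measurable functions of those variables. They satisfy $a_i^*=\psi(e_i-\mathbf x_i^T\delta^*)$ at nonzero residuals, $\mathbf 1^Ta^*=0$, and $X_k^Ta^*\in\lambda_1\partial|\beta_{0k}+\delta_k^*|$ for $k\ne1,j$.

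The constrained minimum is a convex function of $\delta_j$, and it is minimized at $\tilde\beta_j$. One of its subgradients at $t$ is
$$\lambda_1\operatorname{sign}(b)-\sum_k\theta_kX_k^Ta^*-\sigma g^Ta^*.\tag{14}$$
We evaluate the last term. All bounds below hold w.h.p., simultaneously for $j>s$.

Let $f=\exp(-V_0)$ be the density of $e$, and put $m_i=E\{V_0'(e_i)\mid e_i'\}$. By (10) and Jensen's inequality, the $m_i$ are uniformly sub-Gaussian. For a smooth test function $\phi$, two integrations by parts give
$$E\{g_i\phi(e_i')\}=-t\sigma E\phi'(e_i')=-t\sigma E\{V_0'(e_i)\phi(e_i')\}.$$
Hence $E(g_i\mid e_i')=-t\sigma m_i$. Let $g_i'$ be a conditionally independent copy of $g_i$ given $e_i'$. By Jensen's inequality, conditional symmetry and $|a_i^*|\le1$,
$$E\exp\Big\{u\sum_i(g_i+t\sigma m_i)a_i^*\Big\}\le\big[E\cosh\{u(g_1-g_1')\}\big]^n\le\exp(2nu^2).$$
A union bound gives $|\sigma g^Ta^*+\sigma^2t\sum_im_ia_i^*|\le C\sqrt{n\ell}$, with $C$ independent of $b$.

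Comparison with the vector whose only nonzero coordinate is $\delta_j=t$ shows that
$$F(\delta^*)\le|t|(\|X_j\|_1+\lambda_1)=O(n\varepsilon_n).$$
Apply Lemma 1(a) with $r\to0$, $r\ge C_*r_n$ and $r^2\gg\varepsilon_n$. It gives $\|\delta^*\|=o(1)$ and $\sum_i|\mathbf x_i^T\delta^*|=o(n)$.

Now $a_i^*=\psi(e_i')$ unless $|e_i|\le|\mathbf x_i^T\delta^*|+|t\sigma g_i|$. The right sides sum to $o(n)$ and $f$ is bounded, so there are only $o(n)$ exceptional indices. Since $\sum_im_i^2\lesssim n$, the Cauchy–Schwarz inequality and sub-Gaussian concentration yield
$$\frac1n\sum_im_ia_i^*=E\{V_0'(e_1)\psi(e_1')\}+o(1)=Ef(t\sigma g_1)+o(1).$$
For large $n$, this lies between $\underline f/2$ and $2\bar f$. Therefore (14), divided by $\lambda_1$, is within $C/A$ of
$$\operatorname{sign}(b)-\sum_k\theta_kX_k^Ta^*/\lambda_1+b\,K_j,\tag{15}$$
where $K_j$ lies between two positive constants that do not depend on $b$.

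The sum in (15) is bounded in absolute value by $\|\theta\|_1$. For large $|b|$, the subgradient thus has the sign of $b$. Using both signs of $b$ gives $|\tilde\beta_j|\le|b|\varepsilon_n$.

For $j=j_0$, give $b$ the sign of $\sum_{k=2}^s\theta_k\operatorname{sign}(\beta_{0k})$. Since $\|\delta^*\|=o(1)$, we have $X_k^Ta^*=\lambda_1\operatorname{sign}(\beta_{0k})$ for $2\le k\le s$. By (6), the product of (15) and $\operatorname{sign}(b)$ is at most $-\eta+|b|K_j$. For small $|b|$ and large $A$, the subgradient has the sign opposite to $b$. Hence $|\tilde\beta_{j_0}|\ge|b|\varepsilon_n$. ∎

### Proofs of the main results

**Proof of Theorem 1.** By Lemma 1 and C5, w.h.p. both $\tilde\beta$ and $\beta^o$ have the signs of $\beta_0$ on $\{2,\dots,s\}$. We work on this event. Put $\hat w=(\operatorname{sign}(\beta_{0j})|\tilde\beta_j|^{-\gamma})_{j=2}^s$. The mean value theorem gives
$$\|\hat w-w\|=O_p(r_n\beta_{\min}^{-\gamma-1})=o_p(\|w\|/\sqrt s).\tag{16}$$

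Define $\hat a\in\mathbb R^n$ to have first $s$ coordinates $a+\lambda_2D\hat w$ and remaining coordinates $\psi_k$. By (7), it is the only vector with these remaining coordinates that satisfies $\sum_k\hat a_k\xi_k=(0,\lambda_2\hat w^T)^T$. The Karush–Kuhn–Tucker conditions therefore say that $\beta^o$ minimizes (3) if and only if
$$a+\lambda_2D\hat w\in\bar J^s\tag{17}$$
and
$$|\tilde\beta_j|^\gamma|X_j^T\hat a|\le\lambda_2\quad\text{for all }j>s.\tag{18}$$
If (17) holds with $J^s$ and (18) is strict, then zero is an interior point of the subdifferential, because $H$ is invertible. In that case $\mathcal E(\lambda_2)$ occurs.

By (4) and (16), Lemma 6 applies to $v=\lambda_2w$ and $\hat v=\lambda_2\hat w$. So (17) holds with $J^s$ with probability at least $1-t\sqrt L-o(1)$.

On (17), $X_j^T\hat a$ differs from $\sum_ix_{ij}\psi(e_i-\xi_i^T\delta)$ by at most $\sqrt s\|X_j\|$, where $\delta$ is the oracle estimation error. For nonrandom $\delta$, the mean of this sum is at most $Cn\|\delta\|$ in absolute value, by C1 and C2. By symmetrization, (F1) and (F2), its deviation from the mean is $O_p(\sqrt{n(\Lambda+\ell)})$, uniformly in $j$ and $\delta$. Hence $\max_j|X_j^T\hat a|=O_p(nr_n)$ on (17).

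Since $\max_{j>s}|\tilde\beta_j|=O_p(r_n)$, the left side of (18) is $O_p(nr_n^{\gamma+1})=o_p(\lambda_2)$ there, uniformly in $j$. ∎

**Proof of Corollary 1.** We have $\sqrt s\,r_n=As\sqrt{\ell/n}\to0$, which gives C4 and C5. Moreover,
$$\lambda_2\sqrt s\|w\|\lesssim s\sqrt\ell\,n^{-1/6}\to0,\qquad \frac{nr_n^3}{\lambda_2}\lesssim s^{3/2}\ell\,n^{-1/3}\to0.$$
Thus (4) holds with $t=0$. ∎

**Proof of Theorem 2.** Let $a^o$ be the vector $\hat a$ at $\lambda_2=0$. It is a function of $(z_i,e_i)_{i\le n}$, it is orthogonal to $X_1,\dots,X_s$, and $\|a^o\|^2\asymp n$. By C6 and C1, conditionally on $(z_i,e_i)_{i\le n}$,
$$X_j^Ta^o\sim N(0,\sigma_j^2\|a^o\|^2),\qquad\sigma_j^2=\operatorname{var}(x_j\mid z)\asymp1\quad(j>s).\tag{19}$$

Lemma 5(a) and (16) give $\|D\hat w\|\le\|Dw\|+\|D\|_F\|\hat w-w\|=O_p(\|w\|)$. So for each fixed $M$, uniformly in $\lambda_2\le M/(\sqrt s\|w\|)$,
$$\max_j|X_j^T(\hat a-a^o)|\le\lambda_2\|D\hat w\|\max_j\|X_j\|=O_p(\sqrt{n/s})=o_p(\sqrt n).\tag{20}$$

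Let $t<\infty$. By (19) and (20), the left side of (18) is $O_p(\mu_n^\gamma\sqrt{n\ell})=o_p(\lambda_2)$, uniformly in $j$. Lemma 6(b) now gives (5).

Let $t=\infty$. The cube is convex and contains $a$, so (17) at one value of $\lambda_2$ implies (17) at all smaller values. The upper limit of $P\{\mathcal E(\lambda_2)\}$ is therefore at most $\Psi(t')$ for every finite $t'$, and hence is zero.

The two admissible choices of $\mu_n$ come from Lemmas 1 and 7. ∎

**Proof of Theorem 3.** Here $\|w\|\asymp\sqrt s$, so C5 holds. Part (i) is Theorem 2 with $t=0$ and $\mu_n=\varepsilon_n$.

For (ii), fix $t>0$ and put $\bar\lambda=t/(\sqrt s\|\Sigma_S^{-1/2}w\|)\asymp1/s$. By convexity of the cube and Lemma 6(b), the probability that (17) holds for some $\lambda_2\ge\bar\lambda$ is at most $\Psi(t)+o(1)$.

Suppose instead that (18) holds for some $\lambda_2\le\bar\lambda$. By Lemma 7 and (20), outside an event of vanishing probability this requires
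$$|X_{j_0}^Ta^o|\le\bar\lambda|\tilde\beta_{j_0}|^{-\gamma}+o_p(\sqrt n)=O(s^{-1}\varepsilon_n^{-\gamma})+o_p(\sqrt n)=o_p(\sqrt n).$$
By (19), the probability of this tends to zero.

Thus $\beta^o$ lies on the solution path with probability at most $\Psi(t)+o(1)$. Letting $t\to\infty$ completes the proof. ∎
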